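# Instance-Optimal Adversary-Aware Differential Privacy Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Swanberg, Annamalai, Hayes, Balle and Smith bound the number of individuals that an adversary can attack through a differentially private (DP) mechanism. They prove tightness for nearly uniform priors, and leave skewed priors and non-decomposable metrics open. We give bounds that are tight for every product prior, provided each target is guessed separately.

Under pure DP, the pattern of successes is stochastically dominated by independent coins whose biases are the optimal *single-target* success probabilities. This is exact for every number of targets and every threshold. Under $f$-DP, we determine the worst-case number of successes at each tail probability $q$, up to an additive $13n^{2/3}\ln^{1/3}(1/q)$ for $n$ targets. For exact reconstruction the error is at most $\sqrt{n\ln(1/q)/2}$. Finally, for non-decomposable metrics built from a fixed number of counts, we show that every $f$-DP mechanism is asymptotically matched by a local mechanism with a public coin and the same $f$.

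## 1 Introduction

Suppose that $n$ people each hold a secret drawn from a Zipf distribution on ten values, and that a mechanism with $\varepsilon=1$ is run on their data. Always guessing the most common value recovers about 34% of the secrets. How much more can the mechanism give away?

The framework of Swanberg et al. [1] answers such questions using the privacy parameters and the prior success probability of each guess. Over all attacks, it allows about 58% here. We show that the true worst case is about 37%. The loss arises because a bound conditioned on the output must allow that output to be as informative as DP permits. With a skewed prior, a mechanism cannot make all its outputs that informative about the most likely value.

For one target, accounting for this is a linear program. For many targets, linearity of expectation gives the mean but not the tail, since a central mechanism can inspect the whole dataset and correlate the adversary's successes. This paper determines how much that correlation can help.

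| Reference | Many targets | Arbitrary priors | General metrics | Tight for every prior |
|---|:-:|:-:|:-:|:-:|
| Single-target reconstruction bounds [2, 3, 4] | ✗ | ✓ | ✓ | ✗ |
| Ghazi et al. [5] (pure DP) | ✗ | ✓ | ✗ | ✓ |
| One-run auditing [6, 7] | ✓ | ✗ | ✗ | ✗ |
| Swanberg et al. [1] | ✓ | ✓ | ✓ | ✗ |
| **This paper** | ✓ | ✓ | ✓ | ✓ |

*Table 1. Our tightness results concern separable games (Section 3.1). They are exact for pure DP and hold up to lower-order terms for $f$-DP.*

### 1.1 Our Contributions

**The Exact Bound for Pure DP.** Theorem 1 contains the main theorem of [1] and gives the optimal output-independent tail bound for every prior.

**A Matching Bound for $f$-DP.** Theorem 2 shows that the worst case at tail probability $q$ is governed by the single-target problem with privacy profile $\delta_f/q$. The error term is uniform over $f$, priors, metrics and domain sizes. Theorem 5 gives the optimal order of error for exact reconstruction.

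**Non-Decomposable Metrics.** Theorem 1 covers every monotone function of the set of attacked targets. Corollary 3 and Theorem 4 cover convex criteria and Lipschitz functions of several counts.

Appendix D discusses earlier work and the origins of the techniques.

## 2 Background

Datasets are adjacent if they differ by replacing one record. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(\mathbf x)\in C]\le e^\varepsilon\Pr[\mathcal M(\mathbf x')\in C]+\delta$ for all adjacent $\mathbf x,\mathbf x'$ and all events $C$. Pure DP is the case $\delta=0$.

For a symmetric trade-off function $f$, being $f$-DP is equivalent to being $(\varepsilon,\delta_f(\varepsilon))$-DP for all $\varepsilon\ge0$, where $\delta_f(\varepsilon)=1+f^*(-e^\varepsilon)$ and $f^*$ is the convex conjugate [8, Proposition 2.12]. Pure and approximate DP are special cases. A *channel* $K=(K_x)_x$ is a mechanism on one record.

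### 2.1 Measuring Tail Risk

For $q\in(0,1)$, the conditional value at risk of a bounded variable $W$ is its mean over its top $q$ fraction of outcomes. It has the standard representations (see [9])

$$\mathrm{CVaR}_q(W)=\max_{0\le\chi\le1,\ \mathbb E\chi=q}\frac{\mathbb E[\chi W]}{q}=\min_{t}\Big\{t+\frac{\mathbb E(W-t)_+}{q}\Big\}.$$

Hence $\mathbb E[W\mid B]\le \mathrm{CVaR}_q(W)$ whenever $\Pr[B]\ge q$. In particular, $\Pr[W>\mathrm{CVaR}_q(W)]<q$.

## 3 Optimal Privacy Leakage Bounds

### 3.1 The Attack Game

We use the game of [1].

1. Draw $X\sim\mathcal D_1\otimes\cdots\otimes\mathcal D_n$.
2. The adversary sees $\mathcal M(X)$ and outputs a guess $Z\in\mathcal Z$.
3. Target $i$ contributes $L_i=\ell_i(X_i,Z)\in[0,1]$. The total success is $W=\sum_iL_i$.

The record domains $\mathcal X_i$ and the guess space $\mathcal Z$ are finite, and each $\mathcal D_i$ has full support. The mechanism's output space is arbitrary.

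The game is *separable* if $\mathcal Z=\mathcal Z_1\times\cdots\times\mathcal Z_n$ and $\ell_i$ depends on the guess only through $z_i$. In Theorems 1 and 2, only the matching attacks need separability.

### 3.2 Bounding Pure DP Mechanisms

In this subsection each $\ell_i$ takes values in $\{0,1\}$. The main theorem of [1] (their Theorem 3.2) says that, given an output that leads to the guess $z$, the count $W$ is dominated by a sum of independent Bernoulli variables with means

$$\beta_i(z,\varepsilon)=\frac{e^\varepsilon p_i(z)}{1+(e^\varepsilon-1)p_i(z)},\qquad p_i(z)=\mathbb E\,\ell_i(X_i,z).$$

We compare the attack with a coin whose bias may depend on the record.

**Definition (Witness).** A function $h:\mathcal X_i\to[0,1]$ is a *witness* for target $i$ against the guess $z$ if

$$\mathbb E\big(h(X_i)-\ell_i(X_i,z)\big)_+\ \ge\ e^\varepsilon\,\mathbb E\big(\ell_i(X_i,z)-h(X_i)\big)_+ .$$

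Define the single-target optimum, which is the value of a linear program:

$$\beta_i^*(\varepsilon)=\max\big\{\mathbb E\,\ell_i(X_i,K(X_i)):\ K\text{ is an }\varepsilon\text{-DP channel from }\mathcal X_i\text{ to }\mathcal Z\big\}.$$

**Theorem 1.** *Let $\mathcal M$ be $\varepsilon$-DP, fix any adversary, and let $F:\{0,1\}^n\to\mathbb R$ be nondecreasing.*

*(a) Let $B$ be an event of positive probability determined by the output and the adversary's coins. Suppose each $h_i$ is a witness for target $i$ against every guess made on $B$. Draw $H_i\sim\mathsf{Bernoulli}(h_i(X_i))$ with fresh independent coins. Then $\mathbb E[F(L)\mid B]\le\mathbb E[F(H)\mid B]$.*

*(b) Let $S_i\sim\mathsf{Bernoulli}(\beta_i^*(\varepsilon))$ be independent. Then $\mathbb EF(L)\le\mathbb EF(S)$. In particular, for all $v$,*

$$\Pr[W\ge v]\le\Pr\Big[\sum_{i}S_i\ge v\Big].$$

*(c) In a separable game, one $\varepsilon$-DP mechanism and one adversary attain equality in (b) for all $F$ simultaneously.*

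The constant $\beta_i(z,\varepsilon)$ is the smallest constant witness against $z$. Taking these constants and $B=\{\mathcal M(X)=a\}$ in (a) recovers the theorem of [1]. Part (b) comes from a non-constant witness that works against all guesses at once. Lemma A.3 also shows that $\beta^*_i(\varepsilon)\le\max_z\beta_i(z,\varepsilon)$.

### 3.3 Encoding Attacks

Membership inference, attribute inference and approximate reconstruction with one guess per person are all separable. So are attacks that output a short list for each person. A single list shared by all targets is covered by the upper bounds.

The function $F$ need not be a count. For example, it can indicate that every member of some household was reconstructed.

### 3.4 Bounding $f$-DP

Now let $\ell_i$ take any values in $[0,1]$. An $f$-DP mechanism can stay silent most of the time and occasionally leak more about everyone. Call a channel *$q$-admissible* if it is $(\varepsilon,\delta_f(\varepsilon)/q)$-DP for all $\varepsilon\ge0$. Define

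$$V_i(q)=\max\big\{\mathbb E\,\ell_i(X_i,K(X_i)):\ K\text{ is }q\text{-admissible}\big\},\qquad V(q)=\sum_iV_i(q).$$

Each $V_i(q)$ is a convex program involving one record.

**Theorem 2.** *Let $q\in(0,1)$, $\Lambda=\ln(1/q)$ and $p_{\min}=\min_{i,x}\mathcal D_i(x)$. Put*

$$R=\min\Big\{13\,n^{2/3}\Lambda^{1/3},\ \ 22\sqrt{n\Lambda/p_{\min}}\Big\}.$$

*For every $f$-DP mechanism and every adversary,*

$$\mathrm{CVaR}_q(W)\le V(q)+R,\qquad\text{and hence}\qquad\Pr[W>V(q)+R]<q .$$

*In a separable game, some $f$-DP mechanism and adversary satisfy*

$$\mathrm{CVaR}_q(W)\ge V(q)\qquad\text{and}\qquad\Pr[W\ge V(q)-t]\ge q\big(1-e^{-2t^2/n}\big)\ \text{ for all }t>0.$$

The error is $o(n)$ whenever $q=e^{-o(n)}$. An error of order $\sqrt n$ is unavoidable. Under pure DP we have $V_i(q)=\beta_i^*(\varepsilon)$, and with identical targets the attack of Theorem 1(c) has a binomial count.

Many non-decomposable metrics depend on several counts, such as precision, the $F_1$ score, or the lowest accuracy among groups. Let $g_i:\mathcal X_i\times\mathcal Z\to[0,1]^d$ and $T=\sum_ig_i(X_i,Z)$.

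**Corollary 3.** *Let $\Gamma\subseteq\mathbb R^d$ be convex. If an attack on an $f$-DP mechanism has $\Pr[T\in\Gamma]\ge q$, then there are $q$-admissible channels $K^i$ such that $\sum_i\mathbb E\,g_i(X_i,K^i(X_i))$ is within $\ell_\infty$ distance $R$ of $\Gamma$.*

For fixed $d$ we can describe the whole distribution of $T$. A *public-coin local mechanism* draws and publishes a variable $U'$ independent of the data. It then publishes conditionally independent guesses $Z_i'$, each generated from $(X_i,U')$ alone.

**Theorem 4.** *Suppose that $\mathcal Z=\prod_i\mathcal Z_i$, that $g_i$ depends on the guess only through $z_i$, and that $n\ge2$. For every $f$-DP mechanism and adversary, there is an $f$-DP public-coin local mechanism whose statistic $T'=\sum_ig_i(X_i,Z'_i)$ satisfies*

$$\big|\mathbb E\Psi(T/n)-\mathbb E\Psi(T'/n)\big|\le C_d\,n^{-1/(d+3)}\ln n$$

*for every $\Psi$ that is 1-Lipschitz in $\ell_\infty$. The constant $C_d$ depends only on $d$.*

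### 3.5 Numerical Comparisons With Prior Work

Table 2 treats exact reconstruction with the prior $p_j\propto1/j$ on ten values. Both output-independent bounds are binomial tails, so we list their success parameters. The second row uses formula (1) below.

| $\varepsilon$ | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|
| Swanberg et al.: $\max_z\beta(z,\varepsilon)$ | 0.461 | 0.585 | 0.793 | 0.966 |
| Theorem 1 (optimal): $\beta^*(\varepsilon)$ | 0.341 | 0.374 | 0.506 | 0.858 |

*Table 2. Guessing from the prior alone succeeds with probability 0.341.*

For a success rate strictly between the two rows, the earlier bound tends to 1 as $n$ grows, while ours decays exponentially.

## 4 Bounding the Extraction of Secrets

Password extraction corresponds to *exact match*, where $\mathcal Z_i=\mathcal X_i$ and $\ell_i=\mathbb I\{x_i=z_i\}$. Let $P_{i,k}$ be the total mass of the $k$ most likely values under $\mathcal D_i$. Ghazi et al. [5] proved that the single-record optimum is

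$$\beta_i^*(\varepsilon)=\max_k\frac{e^\varepsilon P_{i,k}}{e^\varepsilon+k-1}.\tag{1}$$

This makes Theorem 1 explicit. Beyond pure DP, exact match allows an error of optimal order with no dependence on $p_{\min}$.

**Theorem 5.** *Consider exact match with any product prior and any adversary.*

*(a) If $\mathcal M$ is $(\varepsilon,\delta)$-DP and the $S_i$ are as in Theorem 1, then for all $v$,*

$$\Pr[W\ge v]\le\Pr\Big[\sum_iS_i\ge v\Big]+\delta\sum_i\big(1-\beta_i^*(\varepsilon)\big).$$

*(b) If $\mathcal M$ is $f$-DP, then $\mathrm{CVaR}_q(W)\le V(q)+\sqrt{n\ln(1/q)/2}$ for all $q\in(0,1)$.*

For example, with $n=100$ and $\delta=10^{-5}$, the binomial tails from the second row of Table 2 remain valid after adding $10^{-3}$.

## 5 Conclusion

The worst-case risk to many independent targets can be computed one target at a time. Under pure DP, correlating the successes never helps the adversary. Under $f$-DP it does help, and to first order a public coin accounts for the whole effect.

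**Limitations and Future Work.** We do not know whether $n^{2/3}$ in Theorem 2 can be replaced by $\sqrt n$ uniformly over priors and metrics. We do not claim that the rate in Theorem 4 is optimal, or that the bounds are tight for non-separable games. The results assume finite domains and independent records with a known prior.

**Broader Impacts.** These bounds describe the worst mechanism with a given guarantee, and a particular mechanism may leak less. Apart from Theorem 1(a), they average over the data and the output. They do not replace the guarantee that DP gives each individual.

## Appendix A. Pure DP Proofs

Let $O$ be the mechanism's output together with the adversary's coins, and write $\gamma=e^\varepsilon$.

**Lemma A.1 (Leaving one record out).** *If $\mathcal M$ is $(\varepsilon,\delta)$-DP and $G\in[0,1]$ is a function of $(X_{-i},O)$, then $\mathbb E[G\mid X_i=x]\le\gamma\,\mathbb E[G\mid X_i=x']+\delta$ for all $x,x'$.*

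*Proof.* Fix $x_{-i}$. Apply DP to the events $\{G(x_{-i},O)>t\}$ and integrate over $t\in[0,1]$. Then average over $X_{-i}$, whose law does not depend on $X_i$. ∎

**Lemma A.2 (Replacement).** *Extend a nondecreasing $F:\{0,1\}^n\to\mathbb R$ multilinearly to $[0,1]^n$. For any functions $h_i:\mathcal X_i\to[0,1]$,*

$$F(L)-F\big(h_1(X_1),\dots,h_n(X_n)\big)=\sum_i\Delta_i\,\big(L_i-h_i(X_i)\big),$$

*where $\Delta_i$ is a function of $(X_{-i},Z)$ lying between $0$ and the largest one-coordinate increment of $F$.*

*Proof.* Replace $L_i$ by $h_i(X_i)$ for $i=1,\dots,n$ in turn. Since $F$ is affine in each coordinate, the identity holds with

$$\Delta_i=\partial_iF\big(h_1(X_1),\dots,h_{i-1}(X_{i-1}),\,\cdot\,,L_{i+1},\dots,L_n\big).$$

This derivative is a convex combination of increments of $F$. ∎

For the next step fix one target and drop its index. Call $w:\mathcal X\to[0,\infty)$ *flat* if $\max w\le\gamma\min w$. If $h$ is a witness against $z$ and $w$ is flat, then

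$$\mathbb E\big[(\ell(X,z)-h(X))\,w(X)\big]\le\max w\cdot\mathbb E(\ell-h)_+-\min w\cdot\mathbb E(h-\ell)_+\le0.\tag{2}$$

Conversely, if the left side of (2) is at most $0$ for all $w\in\{1,\gamma\}^{\mathcal X}$, then $h$ is a witness against $z$. To see this, take $w=\gamma$ exactly where $\ell(\cdot,z)>h$.

**Lemma A.3 (Optimal witness).** *Among functions $h:\mathcal X\to[0,1]$ that are witnesses against every guess, the minimum of $\mathbb Eh(X)$ is $\beta^*(\varepsilon)$.*

*Proof.* Let $h$ be such a witness and $K$ an $\varepsilon$-DP channel. Summing (2) over $z$ with $w(x)=K_x(z)$ shows that the success of $K$ is at most $\mathbb Eh$. So the minimum is at least $\beta^*$.

The minimization is a linear program over $[0,1]^{\mathcal X}$, with one constraint for each $z$ and each $w\in\{1,\gamma\}^{\mathcal X}$. It is feasible, as $h\equiv1$ shows. For multipliers $c_{z,w}\ge0$, put $m_x(z)=\sum_wc_{z,w}w(x)$ and $r_x=\sum_zm_x(z)$. Minimizing the Lagrangian over $h\in[0,1]^{\mathcal X}$ gives

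$$J(m)=\mathbb E\Big[\sum_zm_X(z)\,\ell(X,z)-(r_X-1)_+\Big].$$

By strong duality, it suffices to show that $J(m)\le\beta^*$ whenever each function $x\mapsto m_x(z)$ is flat.

Let $a_z=\min_xm_x(z)$ and $a=\sum_za_z$. Then $a_z\le m_x(z)\le\gamma a_z$ and $a\le r_x\le\gamma a$. If $a=0$, then $J(m)=0$. Otherwise we reduce to the case $a\le1\le\gamma a$.

- If $\gamma a<1$, multiply $m$ by $1/(\gamma a)$. All $r_x$ remain at most 1, so $J$ does not decrease.
- If $a>1$, multiply $m$ by $1/a$. All $r_x$ remain at least 1. In that range $J(m)=1-\mathbb E\sum_zm_X(z)(1-\ell(X,z))$, so $J$ does not decrease.

Now adjust each row. If $r_x<1$, move $m_x$ along the segment towards $(\gamma a_z)_z$ until its mass is 1. No entry decreases. If $r_x>1$, move it towards $(a_z)_z$ until its mass is 1. This lowers $\sum_zm_x(z)\ell(x,z)$ by at most $r_x-1$.

The resulting rows are probability distributions with entries in $[a_z,\gamma a_z]$. They form an $\varepsilon$-DP channel with success at least $J(m)$. ∎

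**Proof of Theorem 1.** (a) Take $\Delta_i$ from Lemma A.2 and set

$$w_z(x)=\mathbb E\big[\mathbb I_B\,\Delta_i\,\mathbb I\{Z=z\}\mid X_i=x\big].$$

By Lemma A.1 with $\delta=0$, after rescaling, $w_z$ is flat. It vanishes for guesses not made on $B$. Hence (2) gives

$$\mathbb E\big[\mathbb I_B\Delta_i(L_i-h_i(X_i))\big]=\sum_z\mathbb E\big[(\ell_i(X_i,z)-h_i(X_i))\,w_z(X_i)\big]\le0 .$$

Sum over $i$ and use $\mathbb E[F(H)\mid X,O]=F(h_1(X_1),\dots,h_n(X_n))$.

(b) Apply (a) with the sure event and the witnesses of Lemma A.3. The $H_i$ are independent because the $X_i$ are, and $\mathbb EH_i=\beta_i^*(\varepsilon)$.

(c) In a separable game the optimal channel for target $i$ can be taken to have range $\mathcal Z_i$. Run these channels independently and let the adversary repeat the output. This mechanism is $\varepsilon$-DP, and $L$ has the law of $S$. ∎

## Appendix B. $f$-DP Proofs

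For $b\ge0$ and $q\in(0,1]$, define

$$\psi_q(b)=\inf_{\varepsilon\ge0}\big\{(e^\varepsilon-1)b+\delta_f(\varepsilon)/q\big\}.$$

This function is nonnegative, nondecreasing, concave and continuous. Call a family of finite measures $(m_x)$ *$\psi$-close* if

$$m_x(C)-m_{x'}(C)\le\psi\big(m_{x'}(C)\big)\qquad\text{for all }x,x',C.$$

A channel is $q$-admissible exactly when it is $\psi_q$-close, and $f$-DP exactly when it is $\psi_1$-close. By Lemma A.1, if $G\in[0,1]$ is a function of $(X_{-i},O)$, then

$$m_x(z)=\tfrac1q\,\mathbb E\big[G\,\mathbb I\{Z=z\}\mid X_i=x\big]\quad\text{defines a }\psi_q\text{-close family.}\tag{3}$$

The plan is to take for $G$ a smoothed indicator of high success. The measures in (3) then have mass near 1 for most $x$ (Lemma B.1), and they can be turned into a channel with no loss of privacy (Lemma B.2).

### B.1 Two lemmas

**Lemma B.1 (Reweighting moves few records).** *Let $\phi\in(0,1]$ be a random variable with mean $q$. Put $\rho_i(x)=\mathbb E[\phi\mid X_i=x]/q$ and $k_i=\mathbb E[\rho_i(X_i)\ln\rho_i(X_i)]$. Then $\sum_ik_i\le\ln(1/q)$. Moreover, for $0<\tau\le1/2$,*

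$$\sum_{x:\ |\ln\rho_i(x)|>\tau}\mathcal D_i(x)\max\{1,\rho_i(x)\}\le 3k_i/\tau^2 .$$

*Proof.* Let $Q$ be the law of $X$ after reweighting by $\phi/q$. Its density with respect to $\mathcal D=\bigotimes_i\mathcal D_i$ is at most $1/q$, and its marginals are $Q_i=\rho_i\mathcal D_i$. Therefore

$$\ln(1/q)\ge \mathrm{KL}(Q\|\mathcal D)=\mathrm{KL}\big(Q\,\big\|\textstyle\bigotimes_iQ_i\big)+\sum_ik_i\ge\sum_ik_i.$$

Next, $k_i=\mathbb E\,\omega(\rho_i(X_i))$, where $\omega(r)=r\ln r-r+1\ge0$. For $r\ge e^\tau$, we have $\omega(r)/r\ge\tau-1+e^{-\tau}\ge\tau^2/2-\tau^3/6$. For $r\le e^{-\tau}$, we have $\omega(r)\ge1-(1+\tau)e^{-\tau}\ge\tau^2/2-\tau^3/3$. Both bounds are at least $\tau^2/3$. ∎

**Lemma B.2 (Repair).** *Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing and concave, and let $(m_x)$ be a finite $\psi$-close family. Suppose that probability distributions $P_x$ satisfy $c\,m_x\le P_x\le(1+s)c\,m_x$, with $0<c\le1$ and $s>0$. Then there is a $\psi$-close channel $K$ with $\mathrm{TV}(K_x,P_x)\le2s$ for all $x$. Each $K_x$ is a convex combination of the distributions $P_{x'}$.*

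*Proof.* Concavity gives $\psi(cb)\ge c\psi(b)$, so $(cm_x)$ is also $\psi$-close. We may thus assume $c=1$. Fix an index $o$ and set

$$\kappa=\psi(1),\qquad\theta=\frac{\kappa}{s+(1+s)\kappa},\qquad K_x=\theta P_x+(1-\theta)P_o .$$

Fix a set $C$ and let $l=\min_xm_x(C)\le1$. Every $P_x(C)$ lies in $[\,l,\ (1+s)(l+\psi(l))\,]$. This interval has length $\eta=sl+(1+s)\psi(l)$. By concavity $\kappa l\le\psi(l)$, and so $\theta\eta\le\psi(l)$. Since $K_{x'}(C)\ge l$,

$$K_x(C)-K_{x'}(C)\le\theta\eta\le\psi(l)\le\psi\big(K_{x'}(C)\big).$$

Thus $K$ is $\psi$-close. Also $\eta\le s+(1+s)\kappa$ for every $C$, so

$$\mathrm{TV}(K_x,P_x)=(1-\theta)\,\mathrm{TV}(P_o,P_x)\le\frac{s(1+\kappa)}{s+(1+s)\kappa}\,\min\{1,\ s+(1+s)\kappa\}.$$

If $\kappa\le1$, this is at most $s(1+\kappa)\le2s$. If $\kappa>1$, it is at most $s(1+\kappa)/\kappa\le2s$. ∎

### B.2 Proof of Theorem 2

**Step 1: smoothing the tail.** Fix $\lambda>0$. By continuity there is a $t$ for which $\phi=\min\{1,e^{\lambda(W-t)}\}$ has mean $q$. Let $\chi\in[0,1]$ also have mean $q$. Since $\phi=1$ when $W\ge t$,

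$$\mathbb E[(\chi-\phi)W]=\mathbb E[(\chi-\phi)(W-t)]\le\mathbb E[\phi\,(t-W)_+]=\frac{\mathbb E[\phi\ln(1/\phi)]}{\lambda}\le\frac{q\Lambda}{\lambda}.$$

The last step is Jensen's inequality. Hence

$$\mathrm{CVaR}_q(W)\le\sum_i\frac{\mathbb E[\phi L_i]}{q}+\frac\Lambda\lambda.\tag{4}$$

**Step 2: one target.** Take $\rho_i$ and $k_i$ from Lemma B.1. Given $\tau\ge\lambda$, call $x$ *bad* if $|\ln\rho_i(x)|>\tau$, and *good* otherwise. We claim that

$$\frac{\mathbb E[\phi L_i]}{q}\le V_i(q)+9\tau+\sum_{x\text{ bad}}\mathcal D_i(x)\rho_i(x).\tag{5}$$

The left side is at most 1, so we may assume that $\tau\le1/9$ and that some $x$ is good.

Let $\phi_i=\min\{1,e^{\lambda(W-L_i-t)}\}$. It is a function of $(X_{-i},Z)$, and $\phi_i\le\phi\le e^\lambda\phi_i$. Define $m_x$ by (3) with $G=\phi_i$, and define the probability distributions

$$P_x(z)=\frac{\mathbb E[\phi\,\mathbb I\{Z=z\}\mid X_i=x]}{q\,\rho_i(x)}.$$

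For good $x$ we have $e^{-\tau}m_x\le P_x\le e^{2\tau}m_x$. Lemma B.2 gives a $q$-admissible channel $K$ on the good inputs with

$$\mathrm{TV}(K_x,P_x)\le2(e^{3\tau}-1)\le8\tau.$$

Extend $K$ to the bad inputs by copying a good row. This preserves admissibility. Writing $u_x=\sum_zP_x(z)\ell_i(x,z)\in[0,1]$, we obtain

$$\sum_{x\text{ good}}\mathcal D_i(x)\,u_x\le V_i(q)+8\tau.$$

The left side of (5) equals $\sum_x\mathcal D_i(x)\rho_i(x)u_x$. For good $x$ we have $(1-\tau)\rho_i(x)\le1$, so $\rho_i(x)u_x\le u_x+\tau\rho_i(x)$. Since $\mathbb E\rho_i(X_i)=1$, this proves (5).

**Step 3: choosing parameters.** First take $\lambda=\tau=(\Lambda/n)^{1/3}$. If $\tau>1/9$, the claimed error $13n\tau$ exceeds $n$ and there is nothing to prove. Otherwise (4), (5) and Lemma B.1 give

$$\mathrm{CVaR}_q(W)-V(q)\le9n\tau+3\Lambda/\tau^2+\Lambda/\tau\le13\,n^{2/3}\Lambda^{1/3}.$$

Next take $\lambda=\frac13\sqrt{\Lambda/n}$, and use $\tau_i=\lambda+\sqrt{3k_i/p_{\min}}$ for target $i$. If $\tau_i\le1/9$, Lemma B.1 shows that the bad set has prior mass less than $p_{\min}$, so it is empty. If $\tau_i>1/9$, then $9\tau_i>1$. In both cases $\mathbb E[\phi L_i]/q\le V_i(q)+9\tau_i$. By Cauchy–Schwarz, $\sum_i\sqrt{k_i}\le\sqrt{n\Lambda}$. Therefore

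$$\mathrm{CVaR}_q(W)-V(q)\le6\sqrt{n\Lambda}+9\sqrt{3n\Lambda/p_{\min}}\le22\sqrt{n\Lambda/p_{\min}}.$$

**Step 4: the matching attack.** With probability $q$, run an optimal $q$-admissible channel independently on each record. Otherwise output $\bot$. For adjacent inputs and every $\varepsilon\ge0$,

$$\Pr[\mathcal M(\mathbf x)\in C]-e^\varepsilon\Pr[\mathcal M(\mathbf x')\in C]\le q\cdot\delta_f(\varepsilon)/q,$$

so the mechanism is $f$-DP. The adversary repeats the output when it is not $\bot$. On that event $W$ is a sum of independent $[0,1]$ variables with mean $V(q)$. This gives the CVaR bound, and Hoeffding's inequality gives the tail bound. ∎

### B.3 Proof of Corollary 3

The point $y=\mathbb E[T\mid T\in\Gamma]$ lies in $\Gamma$. Let $\mathcal R$ be the compact convex set of vectors $\sum_i\mathbb E\,g_i(X_i,K^i(X_i))$ over $q$-admissible channels.

If $\|u\|_1=1$, the scores $\langle u,g_i\rangle$ lie in a fixed interval of length 1. Theorem 2, applied after a shift, gives $\langle u,y\rangle\le\max_{r\in\mathcal R}\langle u,r\rangle+R$. As this holds for all such $u$, the separating hyperplane theorem gives $y\in\mathcal R+[-R,R]^d$. ∎

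### B.4 Proof of Theorem 4

All norms are $\ell_\infty$. Write $Y=T/n$, $Y'=T'/n$ and $Y_{-i}=Y-g_i(X_i,Z_i)/n$.

**The public coin.** Let $N=\lceil9n^{1/(d+3)}\rceil$ and $\tau=1/N$. Let $\mathcal U=\{\tau,2\tau,\dots,1\}^d$, a grid of size $N^d$. For $u\in\mathcal U$ define

$$\phi_u(y)=\tau^{d+1}+(1-\tau)\frac{e^{-\tau n\|y-u\|/2}}{\sum_{u'}e^{-\tau n\|y-u'\|/2}}.$$

These weights sum to 1. Draw $U=u$ with probability $\phi_u(Y)$, and put $q_u=\Pr[U=u]\ge\tau^{d+1}$.

Under the exponential weights, the mean distance to $y$ exceeds the smallest distance by at most $2/(\tau n)$ times their entropy. Thus

$$\mathbb E\|Y-U\|\le2\tau+\frac{2d\ln N}{\tau n}.\tag{6}$$

Also $\phi_u(Y)/\phi_u(Y_{-i})\in[e^{-\tau},e^\tau]$.

Put $\rho_{i,u}(x)=\Pr[U=u\mid X_i=x]/q_u$. Call $x$ bad for $i$ if $|\ln\rho_{i,u}(x)|>\tau$ for some $u$. Applying Lemma B.1 to each $\phi_u(Y)$ gives

$$\sum_i\mathcal D_i(\text{bad})\le3(d+1)N^{d+2}\ln N.\tag{7}$$

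**The local channels.** Fix $i$ and let $Q_x$ be the law of $(U,Z_i)$ given $X_i=x$. Define

$$P_x(u,z)=\frac{Q_x(u,z)}{\rho_{i,u}(x)},\qquad m_x(u,z)=\mathbb E\big[\phi_u(Y_{-i})\,\mathbb I\{Z_i=z\}\mid X_i=x\big].$$

Each $P_x$ is a probability distribution with first marginal $(q_u)$. The family $(m_x)$ is $\psi_1$-close, by Lemma A.1 with $G=\sum_u\phi_u(Y_{-i})\mathbb I\{(u,Z_i)\in C\}$. For good $x$ we have $e^{-2\tau}m_x\le P_x\le e^{2\tau}m_x$ and $\mathrm{TV}(P_x,Q_x)\le\tau$.

Apply Lemma B.2 to the good inputs, and copy a good row to the bad ones. If no input is good, use any constant channel with first marginal $(q_u)$. We obtain an $f$-DP channel $K^i$ whose rows all have first marginal $(q_u)$.

The new mechanism draws $U'\sim(q_u)$, and then draws each $Z_i'$ independently from $K^i_{X_i}(U',\cdot)/q_{U'}$. With $x_{-i}$ fixed, its output is a post-processing of $(U',Z'_i)$, which has law $K^i_{x_i}$. So it is $f$-DP.

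**Comparing the two attacks.** The laws of $(X_i,U,Z_i)$ and $(X_i,U',Z_i')$ are within total variation distance

$$\zeta_i=\tau+2(e^{4\tau}-1)+\mathcal D_i(\text{bad}).$$

Let $\mu(u)=\mathbb E[Y\mid U=u]$ and $\mu'(u)=\mathbb E[Y'\mid U'=u]$. We have three estimates:

- $\mathbb E\|Y-\mu(U)\|\le2\,\mathbb E\|Y-U\|$, by the triangle and Jensen inequalities.
- $\sum_uq_u\|\mu(u)-\mu'(u)\|\le\frac2n\sum_i\zeta_i$, because $\|g_i\|\le1$.
- $\mathbb E\|Y'-\mu'(U')\|\le\sqrt{d/n}$, because given $U'$ each coordinate of $Y'$ is an average of $n$ independent $[0,1]$ variables.

The sum of these three bounds is at least $|\mathbb E\Psi(Y)-\mathbb E\Psi(Y')|$. By (6) and (7), that sum is

$$O_d\big(N^{-1}+N^{d+2}n^{-1}\ln N+n^{-1/2}\big)=O_d\big(n^{-1/(d+3)}\ln n\big).\qquad∎$$

## Appendix C. Proof of Theorem 5

Fix one target with prior $(p_x)$. Let $h\in[0,1]^{\mathcal X}$ have mean $\bar h=\sum_xp_xh_x$. For measures $(m_x)$ on $\mathcal X$, put $b_z=\min_xm_x(z)$ and $|b|=\sum_zb_z$. Suppose that $m_x(x)\le b_x+\psi(b_x)$ for all $x$ and some function $\psi$. Using $m_x(z)\ge b_z$ for $z\ne x$, we get

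$$\sum_{x,z}p_x\,m_x(z)\big(\mathbb I\{x=z\}-h_x\big)\le\sum_xp_x\big[b_x+(1-h_x)\psi(b_x)-h_x|b|\big].\tag{8}$$

**Part (a).** Apply Lemma A.2 to $F(y)=\mathbb I\{\sum_iy_i\ge v\}$ with the optimal witnesses of Lemma A.3, so that $\bar h=\beta^*$ and $\Delta_i\in[0,1]$. Let $m_x(z)=\mathbb E[\Delta_i\mathbb I\{Z_i=z\}\mid X_i=x]$. By Lemma A.1, inequality (8) applies with $\psi(b)=(\gamma-1)b+\delta$. It gives

$$\mathbb E\big[\Delta_i(L_i-h(X_i))\big]\le\delta(1-\beta^*)+\sum_zb_z\big[\gamma p_z(1-h_z)-(\beta^*-p_zh_z)\big].$$

Each bracket is at most 0, since this is the witness condition against $z$. Summing over $i$ proves (a).

**Part (b).** We first construct a replacement for the witness. Take $\psi=\psi_q$ and define

$$\Omega(b)=\sum_xp_x\big[b_x+\min\{1-|b|,\ \psi(b_x)\}\big],\qquad\widehat V=\max_{b\ge0,\ |b|\le1}\Omega(b).$$

*Claim 1: $\widehat V\le V_i(q)$.* Take a maximizer $b$, put $t=1-|b|$, and let $o$ maximize $b_o$. If $\psi(b_o)<t$, raise $b_o$ by $t-\psi(b_o)$. The new $t$ is at least every old $\psi(b_x)$, so no term of $\Omega$ decreases. We may therefore assume $t\le\psi(b_o)$.

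Let $s_x=\min\{t,\psi(b_x)\}$, and write $e_x$ for the point mass at $x$. Define the channel

$$K_x=b+s_xe_x+(t-s_x)e_o.$$

For any set $C$, the difference $K_x(C)-b(C)$ is $t$ if $o\in C$, is $s_x$ if $x\in C$ and $o\notin C$, and is $0$ otherwise. In each case it lies in $[0,\psi(b(C))]$. Since $\psi$ is nondecreasing, $K$ is $\psi$-close. Its success is at least $\sum_xp_x(b_x+s_x)=\widehat V$, which proves the claim.

*Claim 2: there is an $h\in[0,1]^{\mathcal X}$ for which the right side of (8) is at most $\widehat V-\bar h$ for all $b\in[0,1/q]^{\mathcal X}$.* That right side equals $\Theta(b,h)-\bar h$, where

$$\Theta(b,h)=\sum_xp_x\big[b_x+h_x(1-|b|)+(1-h_x)\psi(b_x)\big].$$

We have $\min_h\Theta(b,h)=\Omega(b)$. If $|b|>1$, then

$$\Omega(b)\le|b|\max_xp_x+1-|b|\le\max_xp_x\le\widehat V,$$

where the last step evaluates $\Omega$ at the point mass on a most likely value. Thus $\max_b\min_h\Theta=\widehat V$. The function $\Theta$ is continuous, concave in $b$ and affine in $h$, on compact convex sets. The minimax theorem gives the required $h$.

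Applying (8) with this $h$ to any $q$-admissible channel shows that $V_i(q)\le\widehat V$. So $V_i(q)=\widehat V$, which is also a convenient way to compute it.

*Combining the targets.* Choose $h_i$ by Claim 2 for each target. Let $\Sigma$ be a sum of independent $\mathsf{Bernoulli}(\bar h_i)$ variables. For real $v$, apply Lemma A.2 to $F(y)=(\sum_iy_i-v)_+$, for which $\Delta_i\in[0,1]$.

By (3), the measures $m_x(z)=\mathbb E[\Delta_i\mathbb I\{Z_i=z\}\mid X_i=x]/q$ are $\psi_q$-close, and their entries are at most $1/q$. Inequality (8) and Claim 2 give $\mathbb E[\Delta_i(L_i-h_i(X_i))]\le q\,(V_i(q)-\bar h_i)$. Hence

$$\mathbb E(W-v)_+\le\mathbb E(\Sigma-v)_++q\big(V(q)-\mathbb E\Sigma\big).$$

Divide by $q$, add $v$ and minimize over $v$. This gives $\mathrm{CVaR}_q(W)\le V(q)+\xi$, where $\xi=\mathrm{CVaR}_q(\Sigma)-\mathbb E\Sigma$. For $\lambda>0$, Jensen's inequality and Hoeffding's lemma give

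$$e^{\lambda\xi}\le\tfrac1q\,\mathbb Ee^{\lambda(\Sigma-\mathbb E\Sigma)}\le\tfrac1q\,e^{\lambda^2n/8}.$$

Optimizing over $\lambda$ yields $\xi\le\sqrt{n\ln(1/q)/2}$. ∎

## Appendix D. Relation to Existing Attack Frameworks

### D.1 Adversary-Aware Bounds and One-Run Auditing

Steinke, Nasr and Jagielski [6] introduced domination by independent Bernoulli variables for membership inference. Swanberg et al. [1], the closest earlier work, extended it to general priors and decomposable metrics. Both condition on the output and apply Bayes' rule one record at a time, which corresponds to using constant witnesses.

Mahloujifar, Melis and Chaudhuri [7] use the whole trade-off curve for uniform priors and exact match. They apply privacy to events defined by the other targets' successes, as we do in Lemma A.1. Mechanisms that leak everything with small probability are a known obstacle in auditing [6, 11]. Our matching attack in Theorem 2 is of this kind. What is new is that such an attack is optimal to first order for every prior and metric.

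Theorem 1 of Xiang et al. [10] states that independent channels are the worst case for fair bits under $f$-DP. The lower bound in our Theorem 2 shows that this cannot hold for general $f$. Under Gaussian DP, $\delta_f(\varepsilon_0)>0$ for every $\varepsilon_0$, and $\varepsilon_0$-randomized response is $q$-admissible for $q=\delta_f(\varepsilon_0)$. So any fixed accuracy below 1 can be exceeded with probability bounded away from zero as $n$ grows. With independent channels, the accuracy concentrates at a constant below 1.

### D.2 Single-Target Bounds and Optimal Mechanisms

The reconstruction bounds of [2, 3, 4] see the prior through a baseline success probability. Optimal channels for expected Hamming accuracy are studied in [5, 14]. The vectors in $\{1,e^\varepsilon\}^{\mathcal X}$ used in Lemma A.3 are the staircase patterns of [12].

Kairouz, Oh and Viswanath [13] show that randomized response is optimal among interactive protocols in which each party holds one bit. Their proof uses the product form of protocol transcripts, which central mechanisms lack. When leakage is measured by mutual information, Kalantari, Kosut and Sankar [15] show that mixtures of memoryless mechanisms are asymptotically optimal. Theorems 2 and 4 reach a similar conclusion for $f$-DP.

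### D.3 Additional Related Work

Lemma A.2 is a Lindeberg-style hybrid argument. The entropy inequality in Lemma B.1 is standard in parallel repetition [16]. The mixing step in Lemma B.2 uses the idea behind privacy amplification by subsampling [17]. The public coin in Theorem 4 is drawn with a smoothed exponential mechanism [18].
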